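\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bJ}{\mathbf{J}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Descent-Ascent and Consensus Steps\\ as Convex Combinations:\\
A Short Convergence Proof under Expected Co-coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
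\maketitle

\begin{abstract}
\citet{loizou2021} proved that, under expected co-coercivity, stochastic gradient descent-ascent (SGDA) and stochastic consensus optimization (SCO) converge linearly to a neighborhood of the solution of a quasi-strongly monotone problem. Their proof bounds the second moment of each stochastic direction and then absorbs the resulting terms by restricting the step-sizes. We give a proof that needs neither operation. One step of SCO is a convex combination of two mean-square contractions and a centered noise step, and the convexity of the squared norm gives the bound. The argument is self-contained, covers both methods at once with the original constants, and allows larger step-sizes. It also yields the $O(1/k)$ guarantees for the stepsize-switching rules.
\end{abstract}

\section{Introduction}

Equilibrium conditions for unconstrained smooth games lead to the stochastic variational inequality problem
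\begin{equation}\label{VI}
\text{find } x^*\in\R^d \text{ with } \xi(x^*)=0,\qquad\text{where } \xi=\frac1n\sum_{i=1}^n\xi_i,\quad \xi_i:\R^d\to\R^d .
\end{equation}
Throughout, the solution $x^*$ is unique and $\xi$ is $\mu$-\emph{quasi-strongly monotone} for some $\mu\ge0$:
\begin{equation}\label{QSM}
\langle \xi(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\forall x\in\R^d.\tag{QSM}
\end{equation}
Such an operator need not be monotone.

Two common methods for \eqref{VI} are SGDA, which moves against a sample of $\xi$ with step-size $\alpha$, and SCO \citep{mescheder2017}, which adds a stochastic gradient step of size $\gamma$ on the Hamiltonian $\cH=\frac12\|\xi\|^2$. \citet{loizou2021} analyzed both without a uniform bound on the variance. In the notation recalled below, their main theorem (Theorem~5.1 there) says that SCO satisfies
\begin{equation}\label{targetSCO}
\Exp\|x^k-x^*\|^2\le(1-\alpha\mu-\gamma\mu_\cH)^k\|x^0-x^*\|^2+\frac{4(\alpha^2\sigma^2+\gamma^2\sigma_\cH^2)}{\alpha\mu+\gamma\mu_\cH}
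\quad\text{if } \alpha\le\frac1{4\ell},\ \gamma\le\frac1{4\cL}.
\end{equation}
Its companion (Theorem~4.1 there) says that SGDA satisfies
\begin{equation}\label{targetSGDA}
\Exp\|x^k-x^*\|^2\le(1-\alpha\mu)^k\|x^0-x^*\|^2+\frac{2\alpha\sigma^2}{\mu}
\quad\text{if } \alpha\le\frac1{2\ell}.
\end{equation}
Setting $\gamma=0$ in \eqref{targetSCO} misses \eqref{targetSGDA} by factors of two, so the two bounds were proved separately.

Both proofs follow a pattern from the analysis of stochastic gradient descent \citep{bach2011,needell2016,gower2019}. One expands $\|x^{k+1}-x^*\|^2$ and bounds the second moment of each direction by a \emph{variance transfer} lemma, in the terminology of \citet{garrigos2023}. One then collects terms and chooses step-sizes that give each coefficient the right sign. The later derivation of \eqref{targetSGDA} by \citet[Proposition~3.2 and Theorem~2.2]{beznosikov2023} also passes through a second-moment bound. We know of no proof of \eqref{targetSCO} other than the original one.

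\paragraph{Main Contributions.}
\begin{itemize}
\item We prove \eqref{targetSCO} and \eqref{targetSGDA} together from a single identity, \eqref{identity} below, which writes the next iterate as a weighted average of three points. Each hypothesis is used once, and the only other inequality in the one-step estimate is the convexity of $\|\cdot\|^2$. The whole proof is in Appendix~\ref{app:main}.
\item The only step-size restriction is that the weights be admissible, that is, $\alpha\ell+\gamma\cL<1$. The factor $1-\alpha\mu-\gamma\mu_\cH$ is valid on this whole triangle. The deterministic methods and stochastic Hamiltonian gradient descent (SHGD) are special cases, with no loss in the constants.
\item We derive both stepsize-switching theorems of \citet{loizou2021} from one short induction, for all $k\ge1$. This also repairs an indexing slip in the original argument (Remark~\ref{rem:index}).
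\end{itemize}
Each result in Sections~\ref{sec:SGDA} and~\ref{sec:SCO} implies the result with the same number in \citet{loizou2021}. The more general versions in their supplement are recovered in Appendix~\ref{app:general}.

\section{Arbitrary Sampling}

We use the sampling model of \citet{gower2019} and \citet{loizou2021}. Let $\cD$ be any distribution on $\R^n_+$ such that $v\sim\cD$ has $\Exp v_i=1$ for every $i$, and put $\xi_v=\frac1n\sum_i v_i\xi_i$. Then $\Exp\,\xi_v(x)=\xi(x)$. Minibatching and importance sampling are examples, and $v=(1,\dots,1)$ is the full batch. From a given $x^0$, SGDA iterates
\begin{equation}\label{SGDA}
x^{k+1}=x^k-\alpha_k\,\xi_{v^k}(x^k),\qquad v^k\sim\cD\text{ independent}.
\end{equation}
The noise at the solution, $\sigma^2:=\Exp\|\xi_v(x^*)\|^2$, is assumed finite.

\section{Expected Co-coercivity and Connection to Averaged Operators}

\begin{assumption}[Expected co-coercivity; \citealp{loizou2021}]
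For some $\ell>0$,
\begin{equation}\label{EC}
\Exp\|\xi_v(x)-\xi_v(x^*)\|^2\le\ell\,\langle\xi(x),x-x^*\rangle\qquad\forall x\in\R^d.\tag{EC}
\end{equation}
\end{assumption}
The constant $\ell$ is written $\ell_\xi$ in that paper. We use \eqref{EC} and \eqref{QSM} to say that the random map
\[
x\mapsto x-\tfrac1\ell\big(\xi_v(x)-\xi_v(x^*)\big)
\]
contracts towards $x^*$ in mean square, with factor $1-\mu/\ell$. This map involves $x^*$ and serves only in the analysis. It does not depend on the step-size, which will enter only as a weight.

\paragraph{Connection to Earlier Arguments.}
Reading a short step as an average of the identity and a longer step goes back to \citet{mann1953} and \citet{krasnoselskii1955}. Its link with co-coercivity is classical \citep{bauschke2011} and is used for variational inequalities by \citet{gorbunov2022}. Without noise, our identity is an instance of the rule for convex combinations of averaged operators; see \citet[Proposition~2.2]{combettes2015}. Subtracting the sample at $x^*$ is the device behind the variance transfer lemmas cited above. The step we add is to attach the subtracted sample to the \emph{identity part} of the average. There it is paired only with the current iterate, so its cross term has mean zero and its contribution is computed exactly.

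Two recent analyses are close to ours. \citet{cortild2026} study stochastic Krasnosel'skii--Mann iterations with nonexpansive samples and finite variance at a fixed point. They use a variance transfer lemma and note a weighted form of it (their Lemma~2.4 and Remark~2.5). For smooth convex minimization, \citet{cortild2025} instead certify a Lyapunov function through a system of inequalities, with parameters found with computer assistance. The analogue of our noise factor $1/(1-\alpha\ell)$ appears in their Theorem~4.1.

Table~\ref{tab} compares the two proofs of the main theorem. For SGDA alone the saving is smaller, because the earlier proof is already only a few lines long and two-point convexity is equivalent to a weighted Young inequality. In that case we remove the lemma, the sign argument and the final weakening of the rate.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the one-step estimate for SCO. To put our noise term in the form \eqref{targetSCO}, we afterwards weaken it once by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.}\label{tab}
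\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{loizou2021} & This paper\\
\midrule
Second-moment lemmas & 2 & 0\\
Uses of Young's or Jensen's inequality & 3 & 1\\
Terms to be collected and absorbed & $\langle\xi(x),x-x^*\rangle$ and $\cH(x)$ & none\\
Steps that invoke a step-size bound & 3 & 1\\
Constants for SGDA and SHGD & repeat the computation & set $\gamma=0$ or $\alpha=0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Stochastic Gradient Descent-Ascent}\label{sec:SGDA}

\begin{theorem}[Constant Step-size]\label{thm:SGDA}
Suppose \eqref{QSM} holds with $\mu>0$ and \eqref{EC} holds. If $\alpha_k=\alpha\in(0,1/\ell)$, then for all $k\ge0$ the iteration \eqref{SGDA} obeys
\[
\Exp\|x^k-x^*\|^2\le(1-\alpha\mu)^k\|x^0-x^*\|^2+\frac{\alpha\sigma^2}{\mu(1-\alpha\ell)} .
\]
\end{theorem}
When $\alpha\le1/(2\ell)$ we have $1-\alpha\ell\ge\frac12$, which gives \eqref{targetSGDA}. When $1/(2\ell)<\alpha<1/\ell$, the supplement of \citet{loizou2021} obtains the same neighborhood with the slower factor $1-2\alpha\mu(1-\alpha\ell)$.

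\begin{corollary}[Deterministic GDA]\label{cor:GDA}
For the full batch, under the same hypotheses on $\xi$, every $\alpha\in(0,1/\ell]$ gives $\|x^k-x^*\|^2\le(1-\alpha\mu)^k\|x^0-x^*\|^2$.
\end{corollary}

To reach $x^*$ itself, one switches to decreasing steps. The schedule below originates in \citet{gower2019}.

\begin{theorem}[Switching Rule]\label{thm:SGDAswitch}
Suppose \eqref{QSM} holds with $\mu>0$ and \eqref{EC} holds, and put $\cK=\ell/\mu$. Take $\alpha_k=\frac1{2\ell}$ for $k\le4\lceil\cK\rceil$ and $\alpha_k=\frac{2k+1}{(k+1)^2\mu}$ afterwards. Then for all $k\ge1$,
\[
\Exp\|x^k-x^*\|^2\le\frac{8\sigma^2}{\mu^2k}+\frac{16\lceil\cK\rceil^2}{e^2k^2}\|x^0-x^*\|^2 .
\]
\end{theorem}

\section{Stochastic Consensus Optimization}\label{sec:SCO}

\subsection{Setting}

Now let each $\xi_i$ be differentiable, and write $\bJ$ and $\bJ_v$ for the Jacobians of $\xi$ and $\xi_v$. The Hamiltonian $\cH=\frac12\|\xi\|^2$ has gradient $\bJ^\top\xi$, so $\cH(x^*)=0$ and $\nabla\cH(x^*)=0$. For independent $u,v\sim\cD$, the estimator
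\[
\nabla\cH_{u,v}(x)=\tfrac12\big[\bJ_u(x)^\top\xi_v(x)+\bJ_v(x)^\top\xi_u(x)\big]
\]
of \citet{loizou2020,loizou2021} has mean $\nabla\cH(x)$, by independence. We assume that $\sigma_\cH^2:=\Exp\|\nabla\cH_{u,v}(x^*)\|^2$ is finite. The hypotheses on $\cH$ are those of \citet{loizou2021}, who write $\cL_\cH$ for our $\cL$. They are quasi-strong convexity and expected smoothness: for some $\mu_\cH,\cL>0$ and all $x\in\R^d$,
\begin{align}
\langle\nabla\cH(x),x-x^*\rangle-\cH(x)&\ge\tfrac{\mu_\cH}{2}\|x-x^*\|^2,\label{QSC}\tag{QSC}\\
\Exp\|\nabla\cH_{u,v}(x)-\nabla\cH_{u,v}(x^*)\|^2&\le2\cL\,\cH(x).\label{ES}\tag{ES}
\end{align}

\subsection{The Method and its Special Cases}

SCO draws fresh independent $u^k,v^k\sim\cD$ and sets
\begin{equation}\label{SCO}
x^{k+1}=x^k-\alpha_k\,\xi_{v^k}(x^k)-\gamma_k\nabla\cH_{u^k,v^k}(x^k).
\end{equation}
The choice $\gamma_k=0$ is SGDA, the choice $\alpha_k=0$ is SHGD, and the full batch gives deterministic consensus optimization (CO).

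\subsection{Convergence Analysis}

All results in this subsection assume \eqref{QSM} with $\mu\ge0$, \eqref{EC}, \eqref{QSC} and \eqref{ES}. In particular, they include the variationally stable case $\mu=0$.

\begin{theorem}[Constant Step-size]\label{thm:SCO}
Let $\alpha_k=\alpha\ge0$ and $\gamma_k=\gamma\ge0$ be such that
\[
s:=1-\alpha\ell-\gamma\cL>0\qquad\text{and}\qquad\rho:=\alpha\mu+\gamma\mu_\cH>0,
\]
and put $\nu^2:=\Exp\|\alpha\xi_v(x^*)+\gamma\nabla\cH_{u,v}(x^*)\|^2$. Then for all $k\ge0$ the iteration \eqref{SCO} obeys
\begin{equation}\label{main}
\Exp\|x^k-x^*\|^2\le(1-\rho)^k\|x^0-x^*\|^2+\frac{\nu^2}{s\rho}.
\end{equation}
\end{theorem}
If $\alpha\le1/(4\ell)$ and $\gamma\le1/(4\cL)$, then $s\ge\frac12$. Since $\nu^2\le2(\alpha^2\sigma^2+\gamma^2\sigma_\cH^2)$, the bound \eqref{targetSCO} follows.

\begin{corollary}[Deterministic CO]\label{cor:CO}
For the full batch, all $\alpha,\gamma\ge0$ with $\alpha\ell+\gamma\cL\le1$ give $\|x^k-x^*\|^2\le(1-\alpha\mu-\gamma\mu_\cH)^k\|x^0-x^*\|^2$. If $\nabla\cH$ is $L_\cH$-Lipschitz, one may take $\cL=L_\cH$.
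\end{corollary}

\begin{corollary}[SHGD]\label{cor:SHGD}
If $\alpha=0$ and $0<\gamma\le1/(2\cL)$, then
\[
\Exp\|x^k-x^*\|^2\le(1-\gamma\mu_\cH)^k\|x^0-x^*\|^2+\frac{2\gamma\sigma_\cH^2}{\mu_\cH}.
\]
\end{corollary}

\begin{theorem}[Switching Rule]\label{thm:SCOswitch}
Put $\psi=\max\{\ell,\cL\}$, $\bar\mu=\mu+\mu_\cH$ and $k^*=8\psi/\bar\mu$. Take $\alpha_k=\gamma_k=\frac1{4\psi}$ for $k\le\lceil k^*\rceil$ and $\alpha_k=\gamma_k=\frac{2k+1}{(k+1)^2\bar\mu}$ afterwards. Then for all $k\ge1$,
\[
\Exp\|x^k-x^*\|^2\le\frac{16(\sigma^2+\sigma_\cH^2)}{\bar\mu^2k}+\frac{(k^*)^2}{e^2k^2}\|x^0-x^*\|^2 .
\]
\end{theorem}

\section{Conclusion and Future Directions}

The convex combination explains each part of the main bound. The step-size region is the set of admissible weights $(\alpha\ell,\gamma\cL,s)$. The rate is the corresponding average of $1-\mu/\ell$, $1-\mu_\cH/\cL$ and $1$. The noise is divided by the weight $s$ that is left for it.

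It follows that, for a fixed $s$, the factor $1-\rho$ of SCO lies between those of SGDA and SHGD. Showing that SCO contracts faster than both would require information about the angle between the two directions, which this argument discards. Finding natural conditions on a game that supply such information is a possible next step.

\appendix
\part*{Supplementary Material}

Appendix~\ref{app:main} contains the complete proof of the main theorem and relies on no other result. Appendices~\ref{app:cor} and~\ref{app:switch} treat the corollaries and the switching rules. Appendix~\ref{app:general} covers other choices of weights and general stochastic oracles.

\section{Proofs of the Convergence Results}

\subsection{Proof of Theorems~\ref{thm:SGDA} and~\ref{thm:SCO}}\label{app:main}

\begin{proof}
Condition on $x^k=x$, and put $r=x-x^*$ and
\[
D=\xi_v(x)-\xi_v(x^*),\qquad
G=\nabla\cH_{u,v}(x)-\nabla\cH_{u,v}(x^*),\qquad
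Z=\alpha\xi_v(x^*)+\gamma\nabla\cH_{u,v}(x^*).
\]
These three vectors have means $\xi(x)$, $\nabla\cH(x)$ and $0$. Since $x^{k+1}-x^*=r-\alpha D-\gamma G-Z$ and $\alpha\ell+\gamma\cL+s=1$, we have the convex combination
\begin{equation}\label{identity}
\boxed{\;x^{k+1}-x^*=\alpha\ell\,\Big(r-\frac D\ell\Big)+\gamma\cL\,\Big(r-\frac G\cL\Big)+s\,\Big(r-\frac Zs\Big).\;}
\end{equation}
Expanding the squared norm of each bracket gives
\begin{align}
\Exp\|r-D/\ell\|^2
&\overset{\eqref{EC}}{\le}\|r\|^2-\tfrac1\ell\langle\xi(x),r\rangle
\overset{\eqref{QSM}}{\le}(1-\mu/\ell)\|r\|^2,\label{one}\\
\Exp\|r-G/\cL\|^2
&\overset{\eqref{ES}}{\le}\|r\|^2-\tfrac2\cL\big(\langle\nabla\cH(x),r\rangle-\cH(x)\big)
\overset{\eqref{QSC}}{\le}(1-\mu_\cH/\cL)\|r\|^2,\label{two}\\
\Exp\|r-Z/s\|^2&=\|r\|^2+\nu^2/s^2.\label{three}
\end{align}
By convexity of $\|\cdot\|^2$, averaging these with the weights in \eqref{identity} yields
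\begin{equation}\label{step}
\Exp\big[\|x^{k+1}-x^*\|^2\,\big|\,x^k\big]\le(1-\rho)\|x^k-x^*\|^2+\nu^2/s.
\end{equation}
At any $x\ne x^*$, \eqref{one} and \eqref{two} force $\mu\le\ell$ and $\mu_\cH\le\cL$, so $\rho\le1$. Taking expectations and iterating \eqref{step}, with $\sum_{j\ge0}(1-\rho)^j=1/\rho$, proves \eqref{main}.

If $\gamma=0$, the middle term of \eqref{identity} is absent, nothing about $\cH$ is used, and $\nu^2=\alpha^2\sigma^2$. This is Theorem~\ref{thm:SGDA}.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:GDA}, \ref{cor:CO} and~\ref{cor:SHGD}}\label{app:cor}

\begin{proof}
For the full batch $Z=0$. The last term of \eqref{identity} is then $sr$, so $s=0$ is allowed and \eqref{step} holds without its noise term. If $\nabla\cH$ is $L_\cH$-Lipschitz, then
\[
0\le\cH\big(x-\nabla\cH(x)/L_\cH\big)\le\cH(x)-\|\nabla\cH(x)\|^2/(2L_\cH),
\]
which is \eqref{ES} for the full batch with $\cL=L_\cH$. Corollary~\ref{cor:SHGD} is \eqref{main} with $\alpha=0$, $\nu^2=\gamma^2\sigma_\cH^2$ and $s\ge\frac12$.
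\end{proof}

\subsection{Proof of Theorems~\ref{thm:SGDAswitch} and~\ref{thm:SCOswitch}}\label{app:switch}

Write $R_k=\Exp\|x^k-x^*\|^2$ and $\rho_k=(2k+1)/(k+1)^2$. The multiplication by $(k+1)^2$ in the next proof is taken from \citet{gower2019}.

\begin{lemma}\label{lem:switch}
Let $\kappa>0$ and $N\ge0$, and let $m\ge1$ be an integer. Suppose that
\begin{align}
R_k&\le e^{-2k/\kappa}R_0+4N/(m+1)&&\text{for }1\le k\le m+1,\label{early}\\
R_{k+1}&\le(1-\rho_k)R_k+N\rho_k^2&&\text{for }k\ge m+1.\label{late}
\end{align}
Then $k^2R_k\le(\kappa/e)^2R_0+4Nk$ for all $k\ge1$.
\end{lemma}
\begin{proof}
For $k\le m+1$, use \eqref{early} and $te^{-t}\le1/e$ at $t=k/\kappa$. For $k\ge m+1$, multiplying \eqref{late} by $(k+1)^2$ gives $(k+1)^2R_{k+1}\le k^2R_k+4N$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SGDAswitch}]
We apply the lemma with $\kappa=m=4\lceil\cK\rceil$ and $N=2\sigma^2/\mu^2$. For $k\ge m+1$ we have $\alpha_k=\rho_k/\mu\le2/(m\mu)\le1/(2\ell)$. Hence $s\ge\frac12$, and \eqref{step} gives \eqref{late}.

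For $k\le m$ we have $\rho=1/(2\cK)\in[2/m,1/2]$, and \eqref{identity} says that $x^{k+1}-x^*$ is the midpoint of $A=r-D/\ell$ and $C=r-2Z$. Here we keep the remainder in the convexity inequality:
\[
\|(A+C)/2\|^2=\tfrac12\|A\|^2+\tfrac12\|C\|^2-\tfrac14\|A-C\|^2 .
\]
By \eqref{QSM} and Cauchy--Schwarz, $\|\xi(x)\|\ge\mu\|r\|$. Therefore
\[
\tfrac14\Exp\|A-C\|^2\ge\tfrac14\|\Exp(A-C)\|^2=\frac{\|\xi(x)\|^2}{4\ell^2}\ge\rho^2\|r\|^2.
\]
With \eqref{one} and \eqref{three}, this gives $R_{k+1}\le(1-\rho-\rho^2)R_k+N\rho^2$. Since $0\le1-\rho-\rho^2\le e^{-2/m}$, for $k\le m+1$ we obtain
\[
R_k\le e^{-2k/m}R_0+\frac{N\rho}{1+\rho}=e^{-2k/m}R_0+\frac{N}{2\cK+1}.
\]
This implies \eqref{early}, because $\cK\ge1$ gives $m+1\le4\cK+5\le4(2\cK+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SCOswitch}]
We apply the lemma with $\kappa=k^*$, $m=\lceil\kappa\rceil$ and $N=4(\sigma^2+\sigma_\cH^2)/\bar\mu^2$. Note that $\kappa\ge4$, since $\bar\mu\le\ell+\cL\le2\psi$. Every step has $\gamma_k\le2/(\kappa\bar\mu)=1/(4\psi)$, so $s\ge\frac12$ and \eqref{step} gives
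\[
R_{k+1}\le(1-\gamma_k\bar\mu)R_k+N(\gamma_k\bar\mu)^2 .
\]
For $k\ge m+1$ this is \eqref{late}. For $k\le m$ we have $\gamma_k\bar\mu=2/\kappa$, so $R_k\le e^{-2k/\kappa}R_0+2N/\kappa$ for all $k\le m+1$. This implies \eqref{early}, because $m+1\le\kappa+2\le2\kappa$.
\end{proof}

\begin{remark}\label{rem:index}
The proof of Theorem~4.3 in \citet{loizou2021} starts using the decreasing step at $k=4\lceil\cK\rceil$, where the stated schedule still takes a constant step. This matters when $\cK$ is slightly above $1$. For $\cK=1.01$ and $x^0=x^*$, nine applications of their one-step inequality bound $R_9$ only by about $0.988\,\sigma^2/\mu^2$, while the theorem asserts $\frac89\,\sigma^2/\mu^2$. This is why we kept the remainder above, which shows that the theorem is correct as they state it.
\end{remark}

\section{Other Weights and General Oracles}\label{app:general}

The length $1/\ell$ in the first bracket of \eqref{identity} can be varied.

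\begin{proposition}
For any $t\in(0,2/\ell)$, Theorem~\ref{thm:SCO} remains true with
\[
s=1-\alpha/t-\gamma\cL,\qquad\rho=\alpha\mu(2-t\ell)+\gamma\mu_\cH .
\]
When $\gamma=0$, no hypothesis on $\cH$ is needed.
\end{proposition}
\begin{proof}
Replace the first term of \eqref{identity} by $(\alpha/t)(r-tD)$, and replace \eqref{one} by
\[
0\le\Exp\|r-tD\|^2\overset{\eqref{EC}}{\le}\|r\|^2-t(2-t\ell)\langle\xi(x),r\rangle
\overset{\eqref{QSM}}{\le}\big(1-t\mu(2-t\ell)\big)\|r\|^2 .
\]
Averaging gives \eqref{step} with the new $s$ and $\rho$. The factor $1-\rho$ is an average of nonnegative numbers, so we may iterate as before.
\end{proof}

This contains the two extended statements in the supplement of \citet{loizou2021}.
\begin{itemize}
\item For SGDA with $0<\alpha<1/\ell$, take $t=2\alpha$. Then $s=\frac12$, the factor is $1-2\alpha\mu(1-\alpha\ell)$, and the noise term is $\alpha\sigma^2/(\mu(1-\alpha\ell))$. This is their Theorem~B.1.
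\item For SCO with $0<\alpha<1/(2\ell)$ and $\gamma\le1/(4\cL)$, take $t=4\alpha$. Then $s\ge\frac12$ and $\rho=\gamma\mu_\cH+2\alpha\mu-4\alpha^2\ell\mu$, and the noise term is at most $4(\alpha^2\sigma^2+\gamma^2\sigma_\cH^2)/\rho$. This is their Theorem~B.6.
\end{itemize}

Finally, no proof above uses the finite sum in \eqref{VI}, or any independence between $D$, $G$ and $Z$. The results therefore hold for any unbiased estimators of $\xi$ and $\nabla\cH$ that are sampled afresh at each iteration, satisfy \eqref{EC} and \eqref{ES}, and have finite second moments at $x^*$.

\end{document}
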